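# Smeary Fréchet means on symmetric spaces: a classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all simply connected Riemannian symmetric spaces on which a local Fréchet mean can be smeary, in the sense of having zero Hessian, while the distribution stays away from its cut locus. No symmetry of the distribution is assumed. The irreducible spaces are (i) those whose cut locus has codimension at least 4, where the mean can be made global and unique; (ii) three further exceptional spaces; (iii) $SO(2\ell)/U(\ell)$ for $\ell\ge 11$; and (iv) the oriented real Grassmannians satisfying an explicit cubic inequality. Each carries a smooth density with a Central Limit Theorem at rate $n^{-1/6}$. On compact Lie groups, real and complex Grassmannians, and Kendall's planar shape spaces, the effect is impossible in every dimension.

*AMS Subject Classification:* 60F05, 62H11, 53C35.

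## 1 Introduction

The sample Fréchet mean obeys a classical Central Limit Theorem (CLT) when the Hessian of the Fréchet function is positive definite at the mean [BP05]. When the Hessian vanishes, convergence is slower and the mean is called *smeary* [HH15, EH19]. On the circle this requires mass next to the cut locus of the mean.

Eltzner [Elt22] found that curvature alone can produce the effect: on $S^d$ with $d\ge5$, there are smeary means whose data avoid a neighborhood of the antipode. Tran [Tra19] showed that, among rotationally symmetric densities of this kind, a smeary local mean exists exactly when $d\ge4$. Pal [Pal26] removed the symmetry assumption and found how far the support must extend.

Tran's paper closes with the problem of symmetric spaces, a class that includes rotation groups, Grassmannians and planar shape spaces. The Hessian of the squared distance is explicit there (see [Sai21]). Degeneracy in some directions can be produced along a totally geodesic sphere [TEH21], and limit laws follow once the local form of the Fréchet function is known [EH19, Nak26]. These results do not say on which spaces the whole Hessian can vanish at a mean.

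Here we answer that question for all simply connected symmetric spaces (Theorem 2.2). The spheres suggest that smeariness comes with high dimension, but the general answer is different. It never occurs on a compact Lie group or a complex Grassmannian. It occurs on $SO(22)/U(11)$ and not on $SO(20)/U(10)$. On the Grassmannian of oriented 9-planes in $\mathbb R^N$ it occurs exactly when $N\ge210$.

The papers [Tra19, Pal26] compute the full fourth derivative tensor and then integrate it. We apply invariant differential operators to the squared distance instead. Its bi-Laplacian has a closed form in terms of restricted roots (Proposition 2.4), which decides most spaces. The rest need a second operator of order four, which we evaluate by an integral formula (Proposition 3.2).

As in [Tra19, Pal26], the classification concerns local means. The impossibility statements therefore cover global means too. We prove that our examples are global only when the cut locus has codimension at least 4.

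## 2 Basic notations and principal results

### 2.1 Basic notations

Let $M$ be a symmetric space with distance $\mathbf d$, a base point $o$, and cut locus $\mathcal C_o$. For a probability measure $\mu$, set
$$\rho_y(x)=\tfrac12\mathbf d^2(x,y),\qquad \rho=\rho_o,\qquad F=\int\rho_y\,d\mu(y).$$
The Fréchet function of an i.i.d. sample of size $n$ is denoted by $F_n$.

**Definition 2.1.** The measure $\mu$ is *admissible* if it has compact support in $M\setminus\mathcal C_o$; then $F$ is smooth near $o$. The space $M$ is *smeary* if, for some admissible $\mu$, the point $o$ is a local minimum of $F$ and $\nabla^2F(o)=0$.

Suppose $M$ is of compact type; we use standard facts from [Hel78]. Let $K$ be the group of all isometries fixing $o$, and let $\mathfrak a\subset T_oM$ be a maximal flat subspace, of dimension $r$. Sums over $\alpha$ run over the positive restricted roots, with multiplicities $m_\alpha$. Roots are normalized so that the Jacobi operator of $\theta\in\mathfrak a$ has eigenvalues $\alpha(\theta)^2$.

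A $K$-invariant function is a Weyl-invariant function of $\theta\in\mathfrak a$, and the Laplacian acts on it as
$$\Delta=\Delta_{\mathfrak a}+\sum_\alpha m_\alpha\cot\alpha(\theta)\,\partial_\alpha .$$
Points off the cut locus correspond to points of
$$\Omega=\{\theta:\ |\alpha(\theta)|<\pi\text{ for all }\alpha\},$$
and there $\rho=|\theta|^2/2$. If $M$ is simply connected, all of $\Omega$ occurs [Cri62].

Call $\mu$ *isotropic* if it is $K$-invariant. For isotropic admissible $\mu$ on an irreducible $M$,
$$F(\exp X)=F(o)+\tfrac12\alpha_\mu|X|^2+Q(X)+O(|X|^6),\tag{2.1}$$
where $\alpha_\mu=\Delta F(o)/\dim M$ and $Q$ is a $K$-invariant quartic form.

For $|t|<\pi$, set
$$\kappa(t)=t\cot t,\qquad h(t)=-\tfrac12\kappa''(t)=\frac{1-\kappa(t)}{\sin^2t},\qquad \tilde h=h-\tfrac13 .$$
The Taylor coefficients of $1-\kappa$ are nonnegative. Hence $\tilde h$ is even, convex and nonnegative, with $\tilde h(0)=0$. Also $h(\pi-\eta)\sim\pi\eta^{-3}$ as $\eta\downarrow0$.

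### 2.2 Main results

Write $\mathrm{Gr}^+_{p,q}=SO(p+q)/(SO(p)\times SO(q))$.

**Theorem 2.2.** *A simply connected symmetric space is smeary if and only if it is a product of spaces from the following list.*

- **(a)** *$S^d$ with $d\ge4$; $Sp(p+q)/(Sp(p)\times Sp(q))$; $SU(2\ell)/Sp(\ell)$ with $\ell\ge2$; $F_4/Spin(9)$; $E_6/F_4$.*
- **(b)** *$E_6/(Spin(10)\cdot U(1))$; $E_7/(E_6\cdot U(1))$; $E_8/(E_7\cdot SU(2))$.*
- **(c)** *$SO(2\ell)/U(\ell)$ with $\ell\ge11$.*
- **(d)** *$\mathrm{Gr}^+_{p,q}$ with $2\le p\le q$ and*
$$p\,\big[(q-p)^2-2(p+q-2)\big]>8(q-1)(p+q-5).\tag{2.2}$$

*Each listed space carries an isotropic admissible $\mu$ with smooth density for which $\alpha_\mu=0$ and $Q$ is positive definite. In case (a), $o$ can be made the unique global Fréchet mean.*

The spaces in (a) are those whose highest root has multiplicity at least 3. Inequality (2.2) forces $p\ge9$, and for $p=9$ it reads $q\ge201$.

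**Corollary 2.3.** *The following spaces are not smeary: compact Lie groups with bi-invariant metrics; unoriented real Grassmannians; and complex Grassmannians, including the planar shape spaces $\mathbb{CP}^d$.*

The first ingredient is an identity.

**Proposition 2.4.** *On a symmetric space of compact type with scalar curvature $\mathrm{Scal}$, off the cut locus,*
$$\Delta^2\rho=-\tfrac23\,\mathrm{Scal}+\sum_\alpha m_\alpha(m_\alpha+2m_{2\alpha}-2)\,|\alpha|^2\,\tilde h(\alpha(\theta)).\tag{2.3}$$

On $S^d$ the coefficient of $\tilde h$ is $(d-1)(d-3)$, which accounts for Tran's threshold. On a compact semisimple group every coefficient is zero. There every admissible $\mu$ satisfies $\Delta^2F=-\frac23\mathrm{Scal}$ near $o$.

The statistical consequence is a dichotomy.

**Theorem 2.5.** *Let $M$ be irreducible of compact type, and let $\mu$ be isotropic and admissible with local mean $o$. Let $\bar\mu_n$ be a measurable minimizer of $F_n$ on a sufficiently small closed ball about $o$, or on $M$ if $o$ is the unique global mean. Let $\mathcal N$ be a centered Gaussian vector with covariance $(2F(o)/\dim M)\,I$.*

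1. *If $M$ is not smeary, then $\alpha_\mu>0$ and $n^{1/2}\log_o\bar\mu_n\xrightarrow{\mathcal D}\mathcal N/\alpha_\mu$.*
2. *For the measures of Theorem 2.2, $n^{1/6}\log_o\bar\mu_n\xrightarrow{\mathcal D}\arg\min_X\{Q(X)-\langle\mathcal N,X\rangle\}$.*

*Proof.* The inequality $\alpha_\mu>0$ in 1 follows from Definition 2.1. The rest is the usual argument, as in [EH19]. Let $P$ be the leading term of $F-F(o)$, of degree $j\in\{2,4\}$, and put $\epsilon_n=n^{-1/(2j-2)}$.

The functions $\rho_y$, $y\in\operatorname{supp}\mu$, are bounded in every Sobolev space on the ball. So $F_n-F=O_P(n^{-1/2})$ in $C^2$ there. Hence $\epsilon_n^{-j}(F_n(\exp\epsilon_nX)-F_n(o))$ converges in law, locally uniformly, to $P(X)-\langle\mathcal N,X\rangle$.

By the uniform law of large numbers, $X_n=\log_o\bar\mu_n\to0$. Comparison with $o$ gives $|X_n|^j\le O_P(n^{-1/2})|X_n|$, so $X_n/\epsilon_n$ is tight. The limit has an almost surely unique minimizer, because the Legendre transform of $P$ is differentiable almost everywhere. Now apply the argmax theorem [VW96, Theorem 3.2.2]. ∎

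## 3 Invariant derivatives of the squared distance function

### 3.1 The bi-Laplacian

*Proof of Proposition 2.4.* In the positive chamber, put $j=\prod_\alpha\sin^{m_\alpha/2}\alpha(\theta)$. The Calogero–Sutherland form of the Laplacian [HS94, Part I, §2.1] is $\Delta f=j^{-1}(\Delta_{\mathfrak a}-U)(jf)$, where
$$U=\frac{\Delta_{\mathfrak a}j}{j}=\text{const}+\frac14\sum_\alpha\frac{m_\alpha(m_\alpha+2m_{2\alpha}-2)|\alpha|^2}{\sin^2\alpha(\theta)} .$$
Let $\mathcal E=\sum_i\theta_i\partial_i$. Then
$$\Delta\rho=r+\sum_\alpha m_\alpha\kappa(\alpha(\theta))=r+2\,\mathcal Ej/j.\tag{3.1}$$
Since $\Delta_{\mathfrak a}\mathcal E=(\mathcal E+2)\Delta_{\mathfrak a}$, we have $(\Delta_{\mathfrak a}-U)\mathcal Ej=(\mathcal EU+2U)j$. Thus $\Delta^2\rho=2(\mathcal EU+2U)$. As $(t\partial_t+2)\sin^{-2}t=2h(t)$, this is (2.3) up to a constant.

Finally, (3.1) gives $\Delta\rho=\dim M-\frac13\mathrm{Ric}(\theta,\theta)+O(|\theta|^4)$. Hence $\Delta^2\rho(o)=-\frac23\mathrm{Scal}$. ∎

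### 3.2 A second operator of order four

For the rest of this section, the positive roots are $\theta_i$, $\theta_i\pm\theta_j$ and $2\theta_i$, with multiplicities $m_1$, $2k$ and $m_2$. We assume $m_1+m_2>0$ and put
$$\nu=\frac{\dim M}{2r}=\frac{1+m_1+m_2}{2}+k(r-1),\qquad \nu_0=1+k(r-1).$$
With $\sigma_\alpha$ the reflection in $\alpha$, define
$$D_i=\partial_i+\tfrac12\sum_\alpha m_\alpha(\partial_i\alpha)\cot\alpha(\theta)\,(1-\sigma_\alpha),\qquad \mathcal D=\sum_iD_i^4 .$$
On Weyl-invariant functions, $\sum_iD_i^2=\Delta$. By Heckman's theorem [Hec91], $\mathcal D$ acts on these functions as a differential operator commuting with $\Delta$, with coefficients rational in the $e^{2\mathrm i\theta_j}$. It is the radial part of an invariant differential operator on $M$ [HS94, Part I, Chapter 5].

**Lemma 3.1.** *Let $r\ge2$, and let $f=f(o)+Q+O(|\theta|^6)$ be smooth and $K$-invariant, with $Q$ quartic. Then*
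$$\begin{aligned}(k\Delta^2+\mathcal D)f(o)&=32r\nu(\nu+1)(kr+1)\,Q(1,0,\dots,0),\\ ((\nu+1-k)\Delta^2-\mathcal D)f(o)&=32\nu(\nu+1)(\nu-k)\,Q(1,\dots,1),\end{aligned}\tag{3.2}$$
*and $Q$ is positive definite exactly when both numbers are positive. Moreover, $(\Delta^2+\lambda_1\Delta)\rho$ and $(\mathcal D+\lambda_2\Delta)\rho$ vanish at $o$, where*
$$\lambda_1=\tfrac23(m_1+4m_2+4k(r-1)),\qquad \lambda_2=\tfrac23\big[(m_1+4m_2+2k(r-2))\nu_0+2k\big].$$

*Proof.* Put $P_j=\sum_i\theta_i^j$. To compute lowest order terms we may replace $\cot\alpha$ by $1/\alpha$. Then
$$D_i^2P_2=4\nu,\qquad D_i^2\theta_i^2=4\nu\nu_0,$$
$$D_i^2P_2^2=8(\nu P_2+\theta_i^2),\qquad D_i^2P_4=8((\nu+1-k)\theta_i^2+kP_2).$$
These give (3.2) for $P_2^2$ and $P_4$, which span the invariant quartics. The ratio $P_4/P_2^2$ has its extremes at $(1,0,\dots,0)$ and $(1,\dots,1)$, which proves the positivity criterion. The last claim follows from
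$$D_i^2\rho=2\nu-\tfrac13\big[(m_1+4m_2+2k(r-2))\theta_i^2+2kP_2\big]+O(|\theta|^4).\qquad∎$$

### 3.3 An integral formula

Assume $|\theta_i|<\pi/2$ for all $i$. We introduce a variable $s>0$, and write $\int$ for $\int_0^\infty ds$ and a prime for $\partial_s$. Set
$$T=\tanh s,\qquad c=T+T^{-1},\qquad a_j+\mathrm ib_j=\tanh(s+\mathrm i\theta_j).$$
Then $a_i\ge T$ and
$$a_i'=ca_i-2a_i^2=\partial_ib_i,\qquad b_i'=-2a_ib_i=-\partial_ia_i,\qquad b_i^2=ca_i-a_i^2-1.\tag{3.3}$$

Write $\kappa_i=\kappa(\theta_i)$ and $\kappa_{ij}=\kappa(\theta_i-\theta_j)+\kappa(\theta_i+\theta_j)$. Define $h_i$ and $h_{ij}$ in the same way. The subtraction formula for $\tanh$ gives
$$\int_{\mathbb R}\big(1-\tanh(s+\mathrm i\phi)\tanh(s+\mathrm i\psi)\big)\,ds=2\kappa(\phi-\psi).$$
From this identity and its mixed derivative we get
$$\int(1-Ta_i)=\kappa_i,\qquad \int(2-ca_i)=\kappa(2\theta_i),\qquad 2\int(1-a_ia_j)=\kappa_{ij},\qquad \int a_i'a_j'=h_{ij}.\tag{3.4}$$
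Since $b_i\cot\theta_i=1-Ta_i$, also $\int b_i=\theta_i$.

For a single angle $\theta$, put $x=a-T$, $t=\sin^2\theta$ and
$$J_j=\int T^jx=\int_0^1\frac{t\,T^{j+1}}{1-t+tT^2}\,dT .$$
By (3.4), $1-\kappa(\theta)=J_1$ and $\tilde h(\theta)=J_1-J_3$. Clearly $J_{-1}\ge J_1$. The integrand of $J_1$ increases with $T$, so Chebyshev's integral inequality gives
$$J_3\ge\tfrac13J_1,\qquad\text{that is,}\qquad \tilde h\le\tfrac23(1-\kappa)\ \text{ on }[0,\pi/2].\tag{3.5}$$

Finally, define
$$\omega=m_1T+m_2c,\qquad \omega_\infty=m_1+2m_2,\qquad N=r(\omega_\infty+2k(r-1)),$$
$$V_i=\omega_\infty-\omega a_i,\qquad Z=\sum_iV_i+4k\sum_{i<j}(1-a_ia_j),$$
$$\varphi(\theta)=m_1(m_1+2m_2-2)\tilde h(\theta)+4m_2(m_2-2)\tilde h(2\theta).$$
By (3.1) and (3.4), $\Delta\rho=r+\int Z$. We write $\doteq$ for equality up to a constant independent of $\theta$.

**Proposition 3.2.** *For $|\theta_i|<\pi/2$,*
$$\begin{aligned}\mathcal D\rho\doteq{}&2k\int Z(Z-N)+\sum_i\Big[\varphi(\theta_i)-2k\int V_i(V_i-\omega_\infty)\Big]\\&-4k\sum_{i<j}\Big[(2k^2-k+1)h_{ij}+\int\omega\,(a_ia_j)'\Big].\end{aligned}\tag{3.6}$$

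*Proof.* We let the $D_i$ act on generating functions, in the spirit of [SV13]. Since $D_i\rho=\theta_i=\int b_i$, we have $\mathcal D\rho=\int\sum_iD_i^3b_i$.

Put $A=\sum_ia_i$, $w=\omega-kc$ and $\varepsilon=k-1$. The definition of $D_i$ and (3.3) give
$$\begin{aligned}D_ia_i&=2a_ib_i+2kb_i\sum_{j\ne i}a_j=(2kA+\varepsilon\partial_s)b_i,\\ D_ib_i&=a_i'+V_i+2k\sum_{j\ne i}(1-a_ia_j)=N/r-(2kA+w+\varepsilon\partial_s)a_i .\end{aligned}$$
In particular,
$$S:=\sum_iD_ib_i=Z+A'=N-2kA^2-wA-\varepsilon A'.$$
The Leibniz rule holds for $D_i$ when one factor is Weyl-invariant. Using $8a_i^2b_i=b_i''-cb_i'$, we obtain $D_i^2b_i=-\mathcal Lb_i$, where
$$\mathcal L=(\varepsilon^2+\tfrac k2)\partial_s^2+(4k\varepsilon A+\varepsilon w-\tfrac k2c)\partial_s+2k(N-S).$$
Therefore
$$\sum_iD_i^3b_i=-\mathcal LS-\sum_i(\partial_i\mathcal L)b_i .$$

Write $\equiv$ when two integrals over $s$ differ by a constant plus a sum $\sum_ig(\theta_i)$, with $g$ independent of $r$. We have $\sum_ib_i^2=\frac12(cA+A')-r$. The function $S$ is smooth, even in $s$, and decays exponentially. Integration by parts gives
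$$\begin{aligned}-\sum_i(\partial_i\mathcal L)b_i&\equiv8k^2A\sum_ib_ib_i'\equiv-2k^2(A'^2+cAA'),\\ -\mathcal LS&\equiv2kZ(Z-N)+4k^2A'S-2kA'^2+4k(\varepsilon w-\tfrac k2c)AA',\\ A'S&\equiv-wAA'-\varepsilon A'^2 .\end{aligned}$$
Adding up,
$$\sum_iD_i^3b_i\equiv2kZ(Z-N)-2k(2k^2-k+1)A'^2-4k\,\omega AA' .$$
This is (3.6) up to a sum $\sum_ig(\theta_i)$.

The computation also holds for $r=1$ with the same $k,m_1,m_2$. In that case $\mathcal D=\Delta^2$, and $\Delta^2\rho\doteq\varphi$ by Section 3.1, whose algebra is valid for arbitrary multiplicities. Hence $g$ is constant. ∎

## 4 Behavior of Fréchet means on symmetric spaces

### 4.1 Test operators

Let $\mu$ be isotropic and admissible, and let $\mathcal T$ be an invariant differential operator. Then $\mathcal T\rho_y(o)$ is the value of $\mathcal T\rho$ at the reflection of $y$ through $o$. Hence
$$\mathcal TF(o)=\int\mathcal T\rho\,d\mu.\tag{4.1}$$

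Call $\mathcal T$ a *test operator* if it is a real multiple of $\Delta$ plus a nonnegative combination of $\Delta^2$ and, where they are defined, the two operators in (3.2).

**Lemma 4.1.** *If a test operator satisfies $\mathcal T\rho<0$ on $M\setminus(\mathcal C_o\cup\{o\})$, then $M$ is not smeary.*

*Proof.* Suppose $o$ is a local minimum of $F$ with zero Hessian. Averaging over $K$ preserves both properties, so we may assume $\mu$ is isotropic. The quartic term $Q$ is nonnegative, and $\Delta^2F(o)$ is a positive multiple of its spherical mean. Together with Lemma 3.1, this gives $\mathcal TF(o)\ge0$. By (4.1), $\mu=\delta_o$, whose Hessian is the identity. This is a contradiction. ∎

**Proposition 4.2.** *The following spaces of compact type are not smeary:*

1. *those with reduced root system and all $m_\alpha\le2$;*
2. *complex Grassmannians and unoriented real Grassmannians;*
3. *$E_7/(Spin(12)\cdot SU(2))$.*

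*Proof.* In case 1, (2.3) gives $\Delta^2\rho<0$.

In the other cases, let $\mathrm{Ric}$ be the Einstein constant and take $\mathcal T=\Delta^2+\frac23\mathrm{Ric}\,\Delta$. By (2.3) and (3.1),
$$\mathcal T\rho=\sum_\alpha m_\alpha\Big[(m_\alpha+2m_{2\alpha}-2)|\alpha|^2\tilde h(\alpha)-\tfrac23\mathrm{Ric}\,(1-\kappa(\alpha))\Big].$$

In case 2, the multiplicities $(m_1,2k,m_2)$ are $(2(q-p),2,1)$ or $(q-p,1,0)$, and $|\theta_i|<\pi/2$ off the cut locus. Only the roots $\theta_i$ can carry a positive coefficient of $\tilde h$. For them, $m_1+2m_2-2<\mathrm{Ric}=m_1+4m_2+4k(r-1)$, so (3.5) makes their terms negative whenever $\theta_i\neq0$.

In case 3, the root system is $F_4$ and $\mathrm{Ric}=18$. Each long root $\theta_i\pm\theta_j$ has multiplicity 1 and contributes $-2\tilde h-12(1-\kappa)$. Each short root $\theta_i$ or $\frac12(\theta_1\pm\theta_2\pm\theta_3\pm\theta_4)$ has multiplicity 4 and contributes $8\tilde h-48(1-\kappa)$. The latter is nonpositive on $[0,3\pi/4]$: use (3.5) up to $\pi/2$, and $\sin^2\ge\frac12$ beyond.

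We may assume $\theta_2\ge\theta_3\ge\theta_4\ge0$, $\theta_1\ge\theta_2+\theta_3+\theta_4$ and $\theta_1+\theta_2<\pi$. Every short root other than $\theta_1$ is then at most $\frac34(\theta_1+\theta_2)<\frac{3\pi}4$. For $\theta_1$ itself, convexity gives
$$8\tilde h(\theta_1)\le2\sum_{j=2}^4\big[\tilde h(\theta_1+\theta_j)+\tilde h(\theta_1-\theta_j)\big].$$
Thus $\mathcal T\rho<0$ for $\theta\ne0$. ∎

### 4.2 Oriented Grassmannians

Let $M=\mathrm{Gr}^+_{p,q}$ with $p\ge2$ and $m=q-p\ge3$. Here $r=p$, $k=\frac12$, $m_1=m$ and $m_2=0$. Put $L=\binom p2$, $E=\mathcal D-\Delta^2$, and
$$Z_0=1-T^2,\qquad Z_i=1-Ta_i,\qquad Z_{ij}=2(1-a_ia_j),\qquad Y=\sum_{i<j}Z_{ij}.$$
Then $0\le Z_i\le Z_0$ and $Z_{ij}\le2Z_0$. By (3.3),
$$4a_i^2a_j^2=a_i'a_j'+4a_ia_j-(ca_ia_j)',\qquad (Ta_ia_j)'=a_ia_j(2Z_i+2Z_j-Z_0).$$
Together with (3.4), these give
$$\int Z_0Z_i=1-h_i,\qquad \int Z_{ij}^2=h_{ij}+2\kappa_{ij}-2,\qquad \int Z_{ij}(2Z_i+2Z_j-Z_0)=4(\kappa_i+\kappa_j-1).\tag{4.2}$$
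Formulas (2.3) and (3.6) become
$$\begin{aligned}\Delta^2\rho\doteq{}&m(m-2)\sum_ih_i-2\sum_{i<j}h_{ij},\\ E\rho\doteq{}&\int Y^2+2m\sum_{i<j,\ l\ne i,j}\int Z_{ij}Z_l+2m^2\sum_{i<j}\int Z_iZ_j\\&-p(q-1)\sum_{i<j}\kappa_{ij}-m(p-1)(q-4)\sum_i\kappa_i .\end{aligned}\tag{4.3}$$

On the ray $(\theta_1,0,\dots,0)$ we have $Z_{1j}=2Z_1$, $Z_j=Z_0$ and $Z_{jl}=2Z_0$ for $j,l>1$. By (4.2), both functions in (4.3) are then combinations of $h_1$, $\kappa_1$ and $1$. The coefficients of $h_1$ are $\xi$ and $-\zeta$ respectively, where
$$\xi=(q-p)^2-2(p+q-2),\qquad \zeta=2(p-1)(q-1)(p+q-5).\tag{4.4}$$
By analyticity, this description holds for all $\theta_1\in[0,\pi)$. Inequality (2.2) says that $L\xi>2\zeta$.

**Proposition 4.3.** *If (2.2) fails, then $\mathrm{Gr}^+_{p,q}$ is not smeary.*

*Proof.* Put
$$\beta=(p-1)\max(2,p/4),\qquad \mathcal T=\beta\Delta^2+E+\lambda\Delta .$$
This is a test operator because $\beta\ge\frac32$.

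We have $\beta\xi\le\zeta$. For $p\ge8$ this is the failure of (2.2). For $p\le8$ it says $\xi\le(q-1)(p+q-5)$, which holds because $\xi<m^2-1\le(q-1)(p+q-5)$.

By Lemma 3.1, $\mathcal T\rho(o)=pq(\lambda-\lambda_*)$, where
$$\lambda_*=\tfrac23\beta(p+q-2)+\tfrac13(p-1)(q-4).$$
Take $\lambda=\lambda_*$ if $p\ge3$, and $\lambda=3m/2$ if $p=2$. We may assume $\theta_1\ge\dots\ge\theta_p\ge0$ and $\theta_1+\theta_2<\pi$.

*Step 1: the region $\theta_1\le\pi/2$.* By continuity it suffices to prove the bounds below for $\theta_1<\pi/2$.

Let $p\ge3$. In (4.3), use
$$Y^2\le L\sum Z_{ij}^2,\qquad Z_{ij}Z_l\le2Z_0Z_l,\qquad 2Z_iZ_j\le Z_0(Z_i+Z_j).$$
All three are equalities at $\theta=0$, so
$$\mathcal T\rho\le(L-2\beta)\sum_{i<j}(h_{ij}-\tfrac23)+(\lambda-pm)\sum_{i<j}(\kappa_{ij}-2)+\sum_i\big[c_1\tilde h(\theta_i)-c_2(1-\kappa_i)\big],$$
where
$$c_1=m[\beta(m-2)-(p-1)(m+2p-4)],\qquad c_2=\tfrac23m[\beta(m+2p-2)-(p-1)(m+p-4)].$$
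Here $L\le2\beta$ and $\lambda\ge\frac53(p-1)m\ge pm$. Also $c_2>0$ and $\frac32c_2-c_1=mp(2\beta+p-1)>0$. By (3.5), $\mathcal T\rho<0$ for $\theta\ne0$.

Now let $p=2$. Put $W=Z_1+Z_2$ and $I=\int Z_0W\le\frac43$. By (4.2), (4.3) and the value at $o$,
$$\mathcal T\rho=-3h_{12}-\tfrac m2\kappa_{12}+2m^2\!\int Z_1Z_2-2m(m-2)I+(\tfrac{m^2}2+2m)(\kappa_1+\kappa_2)-13m-6 .$$
Since $Z_0Z_{12}=Z_{12}+2Z_0-2W+2Z_1Z_2$, the last identity in (4.2) gives
$$2\int Z_{12}W=\kappa_{12}+2(\kappa_1+\kappa_2)+2\int Z_1Z_2-2\le\kappa_{12}+\tfrac{10}3 .$$
Expand $\int(Z_{12}+mW/6)^2\ge0$, and use $\kappa_{12}\le2$ and $\int W^2\le2I$. This yields
$$-3h_{12}-\tfrac m2\kappa_{12}\le6+\tfrac53m+\tfrac16m^2I .$$
Also $2\int Z_1Z_2\le I$, and $\kappa_1+\kappa_2\le\frac32I$ by (3.5). Hence
$$\mathcal T\rho\le-\tfrac{34}3m+(7m-\tfrac1{12}m^2)I\le-2m .$$

*Step 2: the region $\theta_1>\pi/2$.* The operator $\mathcal T$ is invariant under $\theta_1\mapsto\pi-\theta_1$. Therefore
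$$\mathcal T\rho(\pi-\theta_1,\theta_2,\dots,\theta_p)=\mathcal T\rho(\theta)-\pi\,\mathcal T\theta_1,\tag{4.5}$$
where $\mathcal T\theta_1$ is the differential operator applied to the first coordinate function. By Step 1 and continuity, it suffices to prove $\mathcal T\theta_1\ge0$ for $\pi/2>\theta_1>\dots>\theta_p>0$.

The function $\mathcal T\rho$ is uniquely an affine function of $\theta$ with coefficients rational in the $e^{2\mathrm i\theta_j}$, and $\mathcal T\theta_1$ is the coefficient of $\theta_1$. To read it off, put
$$u=\cot\theta_1,\qquad z_j=\frac{\sin\theta_1\cos\theta_1}{\sin^2\theta_1-\sin^2\theta_j}\ge u\quad(j\ge2),\qquad G(z)=8z^3+6(u^{-1}-u)z^2-4z .$$
The coefficients of $\theta_1$ in $\kappa_1$, $h_1$, $\kappa_{1j}$, $h_{1j}$ are $u$, $-u-u^3$, $2z_j$, $-G(z_j)$.

Let $e_j$ denote elementary symmetric functions. By (3.3) and (4.2),
$$\int Y^2\doteq\sum_{i<j}\big[h_{ij}+(4L-2)\kappa_{ij}\big]+\int\big(12c\,e_3(a)+24e_4(a)-\text{const}\big).$$
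Every remaining integrand is affine in $a_1$ and rational in $\sinh^2s$. At the pole $\sinh^2s=-\cos^2\theta_1$ we have $T=\mathrm iu$ and $a_j=\mathrm iz_j$. By partial fractions and $\int Z_1=u\theta_1$, a term $a_1\Phi$ contributes the value of $\mathrm i\Phi$ at this pole. Collecting terms,
$$\mathcal T\theta_1=(2\beta-1)\sum_{j\ge2}G(z_j)+24e_3(z)+12\big((m+1)u-u^{-1}\big)e_2(z)+2Be_1(z)+C,\tag{4.6}$$
where
$$B=\lambda+(p-2)(p+1)+m(p-4)+m^2u^2,\qquad C=mu\big[\lambda+(p-1)q-\beta(m-2)(1+u^2)\big].$$

For $p=2$, write $z=z_2\ge u$. Then (4.6) equals
$$24z^3-18uz^2+18z^2/u-(m+12)z+2m^2u^2z-2m(m-2)u^3+(\tfrac12m^2+6m)u .$$
This is at least $6z^2/u-mz+m^2u/2>0$.

For $p\ge3$ we have $B\ge0$. Replace $-12e_2(z)/u$ by the lower bound $-6(p-2)\sum z_j^2/u$, which is exact when the $z_j$ are equal. The resulting function increases in each $z_j\ge u$, since its derivative is at least $12(2\beta-p+1)-4(2\beta-1)>0$. So it suffices to treat $z_2=\dots=z_p=u$, which is the ray $(\theta_1,0,\dots,0)$.

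On this ray, $\mathcal T\rho=\gamma_1\tilde h(\theta_1)+\gamma_2(\kappa_1-1)$ with $\gamma_1=\beta\xi-\zeta\le0$. Step 1 at $\theta_1=\pi/2$ gives $\gamma_2\ge\frac23\gamma_1\ge\gamma_1$. By (4.5),
$$\mathcal T\theta_1=-\gamma_1u^3+(\gamma_2-\gamma_1)u\ge0 .$$
Lemma 4.1 now applies. ∎

### 4.3 The spaces $SO(2\ell)/U(\ell)$

Here $r=\lfloor\ell/2\rfloor$, $k=2$, $m_2=1$ and $\Omega=(-\pi/2,\pi/2)^r$. The pair $(m_1,\nu)$ is $(0,\ell-1)$ for even $\ell$ and $(4,\ell)$ for odd $\ell$.

**Proposition 4.4.** *For $5\le\ell\le10$, the space $SO(2\ell)/U(\ell)$ is not smeary.*

*Proof.* Take the test operator
$$\mathcal T=(\nu-1)\Delta^2-\mathcal D+\lambda\Delta,\qquad \lambda=\tfrac43(\nu+1)(\nu-2).$$
By Lemma 3.1, $\mathcal T\rho(o)=0$.

*Step 1: expansion.* Put $x_i=a_i-T\ge0$, $e_j=e_j(x)$ and $\tilde c=T^{-1}-3T$. Then $x_i'=\tilde cx_i-2x_i^2$. With $\Lambda[g]=\tilde cg+g'/2$, integration by parts gives, for the weights $g$ used below,
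$$\int g\,x_ix_j(x_i+x_j)=\int\Lambda[g]\,x_ix_j,\qquad 2\int x_ix_jx_l(x_i+x_j+x_l)=3\int\tilde c\,x_ix_jx_l.\tag{4.7}$$
We have $2\Lambda[T^{-1}]=T^{-2}-5$, $2\Lambda[T]=3-7T^2$ and $2\Lambda[T^3]=5T^2-9T^4$. In the same way,
$$\begin{gathered}2\int x^2=J_{-1}-3J_1,\qquad 2\int T^2x^2=3J_1-5J_3,\\ h_{ij}=\tfrac23+2\tilde h(\theta_i)+2\tilde h(\theta_j)+\int\big(4x_i^2x_j^2+(8-12T^2)x_ix_j\big).\end{gathered}\tag{4.8}$$
Equal indices are allowed in (4.7) and (4.8).

In (3.6) we have $N=2r\nu$, $Z=Z^0-\psi e_1-8e_2$ and $V_i=V^0-\omega x_i$, where
$$Z^0=r(2\nu-1)(1-T^2),\qquad V^0=(m_1+1)(1-T^2),\qquad \psi=T^{-1}+(2\nu+4r-5)T .$$
Substitute these, and reduce by (4.7) and (4.8). The result is
$$\mathcal T\rho=(\nu-2)\sum_if(\theta_i)+\int\Big[32(2\nu-3)\sum_{i<j}x_i^2x_j^2-v\,e_2-192(\psi+4\tilde c)e_3-1536e_4\Big],\tag{4.9}$$
where
$$v=32(N-2Z^0)+8\psi^2+64\Lambda[\psi]+8\omega'+8\lambda-(16\nu+40)(8-12T^2),$$
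$$\begin{aligned}(\nu-2)f={}&(\nu-2)\varphi+2(r-1)(16\nu+40)\tilde h-4\int(\psi^2-\omega^2)x^2\\&-\int\big[4(N-2Z^0)\psi-4(\omega_\infty-2V^0)\omega+8(r-1)T\omega'+\lambda\psi\big]x .\end{aligned}$$
Thus
$$v=32T^{-2}+v_0+v_1T^2,\qquad f(\theta)=-4\tilde h(2\theta)+f_{-1}J_{-1}+f_1J_1-f_3J_3,$$
with the following coefficients.

| $\ell$ | $(r,\nu)$ | $v_0$ | $v_1$ | $f_{-1}$ | $f_1$ | $f_3$ |
|---|---|---|---|---|---|---|
| 5 | (2, 5) | 64 | 992 | 0 | −64 | 160 |
| 6 | (3, 5) | 224 | 1664 | 8 | −24 | 416 |
| 7 | (3, 7) | 896/3 | 3104 | 16/3 | −32 | 560 |
| 8 | (4, 7) | 992/3 | 4544 | 40/3 | 280/3 | 1008 |
| 9 | (4, 9) | 1088/3 | 6752 | 32/3 | 256/3 | 1216 |
| 10 | (5, 9) | 800/3 | 8960 | 56/3 | 296 | 1856 |

Every row satisfies
$$\nu\le9,\qquad v_0\ge32\nu-112,\qquad v_1\ge0,\qquad f_{-1}\le19,\qquad 3f_{-1}+3f_1+302<f_3.\tag{4.10}$$

*Step 2: reduction to one angle.* The function $y=\sqrt{x_ix_j}$ satisfies $y'=y(\tilde c-x_i-x_j)\le\tilde cy-2y^2$. Multiplying by $2y^2$ and integrating,
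$$4\int x_i^2x_j^2\le2\int\tilde c\,y^3\le\int T^{-1}x_ix_j(x_i+x_j)=\int\Lambda[T^{-1}]\,x_ix_j .$$
Let $g=8(\nu-2)(1-2T^2)^2/T\ge0$. By (4.10),
$$8(2\nu-3)\Lambda[T^{-1}]-v-\Lambda[g]\le(4\nu-36)T^{-2}+28\nu-76-v_0\le0 .$$
By (4.7), the first two terms under the integral in (4.9) therefore contribute at most $\int g\sum_{i\ne j}x_i^2x_j$.

Expanding $\sum_ix_i(e_1-2x_i)^2\ge0$ gives
$$\sum_{i\ne j}x_i^2x_j\le\sum_ix_i^3+6e_3 .$$
Since $6g\le336/T\le192(\psi+4\tilde c)$, the terms in $e_3$ and $e_4$ can be dropped. Hence
$$\mathcal T\rho\le(\nu-2)\sum_i\Big[f(\theta_i)+\int(8T^{-1}-32T+32T^3)x_i^3\Big].\tag{4.11}$$

*Step 3: one angle.* Identities (4.7) and (4.8) with equal indices, together with $2\int x^4=\int\tilde c\,x^3$, give
$$8\int Tx^3=3J_{-1}-30J_1+35J_3,\qquad 4\tilde h(2\theta)=8\int T^{-1}x^3+7J_{-1}-14J_1-J_3 .$$
Also $\int T^3x^3\le J_1$, because $0\le Tx\le1$. So each bracket in (4.11) is at most
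$$(f_{-1}-19)J_{-1}+(f_1+166)J_1-(f_3+139)J_3\le\tfrac13(3f_{-1}+3f_1+302-f_3)J_1,$$
where we used $J_{-1}\ge J_1$ and (3.5). By (4.10), this is negative unless $\theta_i=0$. Lemma 4.1 applies. ∎

### 4.4 Construction of smeary means

In this section measures need not be normalized. Let $\sigma_\theta$ denote the isotropic probability measure on the orbit $K\exp\theta$. As in [EH19, Elt22], we balance distant mass against mass at $o$.

**Proposition 4.5.** *Each space in (b), (c) and (d) carries an isotropic admissible measure with $\alpha_\mu=0$ and $Q$ positive definite.*

*Proof.* We use one or two orbits, with fixed weights, at distance of order $\eta$ from $\partial\Omega$. By (3.1), $\Delta\rho$ is negative and of order $\eta^{-1}$ on them. Adding a mass of order $\eta^{-1}$ at $o$ makes $\alpha_\mu=0$. It changes $\Delta^2F(o)$ and $\mathcal DF(o)$ by only $O(\eta^{-1})$. By (4.1), it suffices to check the signs of the terms of order $\eta^{-3}$.

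*The space $E_8/(E_7\cdot SU(2))$.* The root system is $F_4$, with long multiplicity 1 and short multiplicity 8. At $\theta=(\pi-\eta,0,0,0)$, formula (2.3) gives
$$\Delta^2\rho=(48-12)\,h(\pi-\eta)+O(1).$$
The Weyl group has degrees $2,6,8,12$, so $Q$ is a multiple of $|X|^4$. The multiple is positive.

*The Hermitian spaces.* Here $m_2=1$. Take $\theta=(\frac\pi2-\eta,\frac\pi2-\eta,0,\dots,0)$ and measure in units of $\pi/(8\eta^3)\sim h(2\theta_1)$. By (2.3), $\Delta^2\rho\to8k^2-8k-8$.

In (3.6), rescale $s$ by $\eta$ and use dominated convergence. This replaces $a_1$ and $a_2$ by $a=s/(s^2+\eta^2)$, $\omega$ by $1/s$, and $-Z$ by $2a/s+4ka^2$. In our units,
$$\int a^2/s^2=\int(a^2)'/s=2,\qquad \int a^3/s=\tfrac12,\qquad \int a^4=\tfrac14 .$$
Hence
$$\mathcal D\rho\to2k(8+8k+4k^2)-8-8k-4k(2k^2-k+3)=20k^2-4k-8 .$$

The pair $(k,\nu)$ is $(3,8)$ for the $E_6$ space, $(4,9)$ for the $E_7$ space, and $(2,\nu)$ with $\nu\ge11$ in (c). The first quantity in (3.2) has a positive limit in all three cases. The second has limits $80$, $232$ and $8(\nu-9)$. By Lemma 3.1, $Q$ is positive definite.

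*Oriented Grassmannians.* Inequality (2.2) implies $q-p\ge3$, so Section 4.2 applies. Measure in units of $\pi\eta^{-3}$. At $\theta=(\pi-\eta,0,\dots,0)$, the pair $(\Delta^2\rho,E\rho)$ tends to $(\xi,-\zeta)$ by (4.4).

At $\theta'=\frac{\pi-\eta}2(1,\dots,1)$ we have $Y=LZ_{12}$, and the other terms of $E\rho$ in (4.3) are $O(\eta^{-1})$. By (4.2), the pair tends to $(-2L,L^2)$.

For the measure $\sigma_\theta+\zeta L^{-2}\sigma_{\theta'}$, the limit is therefore $(\xi-2\zeta/L,\,0)$. Its first entry is positive by (2.2). Both quantities in (3.2) then have positive limits. ∎

**Proposition 4.6.** *Each space in (a) carries an isotropic admissible measure with $\alpha_\mu=0$, $Q$ positive definite, and $o$ as its unique global mean.*

*Proof.* Let $\delta$ be the highest root, with multiplicity $m\ge3$. Let $\hat\delta\in\mathfrak a$ be its unit dual vector, and put $R=\pi/|\delta|$. Choose $\theta^0$ in the open chamber with $\delta(\theta^0)=\pi$, and let $y_0=\exp\theta^0$.

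*The distance near $y_0$.* Let $\mathcal V\cong\mathbb R^{m+1}$ be the span of $\hat\delta$ and the root space of $\delta$. The subspace $\ker\delta\oplus\mathcal V$ is tangent to a totally geodesic immersed product of a flat and a sphere of diameter $R$. All other positive roots take values in $(0,\pi)$ at $\theta^0$. So the tangent space of this product at $y_0$ is the normal space of the orbit $Ky_0$. Identify it with $\ker\delta\oplus\mathcal V$ by parallel transport.

For small $v_0\in\ker\delta$ and $v\in\mathcal V$, a rotation of the sphere, realized in $K$, carries $\exp_{y_0}(v_0+v)$ to $\exp(\theta^0+v_0-|v|\hat\delta)$. At this point
$$\rho=\tfrac12|\theta^0+v_0|^2+\tfrac12|v|^2-R|v| .$$
In tubular coordinates near $y_0$ we thus have $\rho=\Phi-R|\Psi|$. Here $\Phi$ and $\Psi$ are smooth, $\Psi$ takes values in $\mathcal V$, and $\Psi(\exp_{y_0}v)=v$.

*Rescaling.* Let $F_\eta$ be the Fréchet function of $\sigma_{\theta^0-\eta\hat\delta}$, and let $\tau_X$ be the transvection taking $o$ to $\exp X$. With normalized measures on $K$ and on the unit sphere of $\mathcal V$,
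$$F_\eta(\exp X)=\int_K\int_{S^m}\rho\big(\tau_{\gamma X}^{-1}\exp_{y_0}\eta u\big)\,du\,d\gamma .$$
The map $\eta^{-1}\Psi(\tau_{\eta X}^{-1}\exp_{y_0}\eta u)$ extends smoothly to $\eta=0$. Its value there is $u+PX$, where $P$ is linear and $P\hat\delta=-\hat\delta$. The limiting contribution of $\Phi$ is linear in $X$ and averages to zero. Hence
$$f_\eta(X):=\frac{F_\eta(\exp\eta X)-F_\eta(o)}{\eta}\ \longrightarrow\ f_0(X)=-R\int_K\big(\chi(P\gamma X)-1\big)\,d\gamma,$$
where $\chi(v)=\int_{S^m}|u+v|\,du$. The convergence is locally uniform, and it holds with all derivatives near $X=0$.

*Positivity of the limit.* The Euclidean Laplacian of $\chi$ at $v$ is $m$ times the mean of $1/|\cdot|$ over a sphere of radius $|v|$ centered at a unit vector. For $m\ge3$, the function $1/|\cdot|$ is strictly superharmonic on $\mathbb R^{m+1}$. So $\Delta\chi<m$ away from $0$, and $\Delta^2\chi(0)=-m(m-2)<0$. It follows that
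$$1+\frac{m|v|^2}{2(m+1)}-\chi(v)$$
is positive for $v\ne0$ and has a positive quartic leading term.

Write $\nabla^2f_\eta(0)=-w_\eta I$. Then $w_\eta\to w_0$, and $w_0>0$ by irreducibility. The function $f_0(X)+w_0|X|^2/2$ is positive for $X\ne0$, and its leading term is a positive definite quartic.

*Conclusion.* For small $\eta$, the even function $f_\eta(X)+w_\eta|X|^2/2$ has the same two properties. Near $0$ this follows from convergence of derivatives. For large $X$ it follows from $|f_\eta(X)|\le\operatorname{diam}(M)|X|$. In between it follows from uniform convergence.

Take $\mu=w_\eta\delta_o+\eta\,\sigma_{\theta^0-\eta\hat\delta}$. Every point $x\ne o$ is $\exp\eta X$ for some $X$ with $|\eta X|=\mathbf d(o,x)$, and then
$$F(x)-F(o)=\eta^2\big(f_\eta(X)+w_\eta|X|^2/2\big)>0.\qquad∎$$

### 4.5 Proof of the classification

*Proof of Theorem 2.2.* On a product, $F$ is the sum of the Fréchet functions of the marginals, and $\mu$ is admissible exactly when its marginals are. So a product is smeary exactly when every factor is. On Euclidean and noncompact factors, $\nabla^2\rho_y\ge I$.

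It remains to go through Cartan's list of irreducible spaces of compact type, with the multiplicities in [Hel78, Chapter X, Table VI].

| Spaces | Decided by |
|---|---|
| Simple groups, AI, CI, EI, EII, EV, EVIII, FI, G, BDI with $q-p\le2$ | Proposition 4.2(1) |
| AIII, EVI | Proposition 4.2(2), (3) |
| $S^d$ with $d\ge4$, AII, CII, EIV, FII | Proposition 4.6 |
| EIII, EVII, EIX | Proposition 4.5 |
| BDI with $p\ge2$, $q-p\ge3$ | Propositions 4.3 and 4.5 |
| DIII with $\ell\ge5$ | Propositions 4.4 and 4.5 |

The spaces DIII with $\ell=2,3,4$ are $S^2$, $\mathbb{CP}^3$ and $\mathrm{Gr}^+_{2,6}$, which are already covered.

To obtain smooth densities, replace $\delta_o$ and each orbit measure by a smooth isotropic density concentrated near its support. This changes $F$ arbitrarily little, both uniformly on $M$ and in $C^5$ near $o$. A small change in the weight of the central piece restores $\alpha_\mu=0$. The quartic term stays positive definite, and in case (a) the point $o$ stays the unique global minimum. ∎

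*Proof of Corollary 2.3.* Grassmannians of compact type are covered by Proposition 4.2, and the remaining one is a circle. An admissible measure lifts through $\log_o$ to an admissible measure on the universal cover, with the same Fréchet function near the base point. So the universal cover of a smeary space is smeary. The universal cover of a compact Lie group is a product of a Euclidean space and simple groups, none of which is listed in Theorem 2.2. ∎

**Remark 4.7.** Two questions are not settled here. We do not know whether the smeary means in (b), (c) and (d) can be made global. We also have not decided which quotients of the listed spaces are smeary. Some are not, as the real projective spaces and unoriented Grassmannians show.
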